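# A short proof of the uniform convergence rate for additive frontier estimators with shape constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Xue and Yang estimate an additive production frontier by monotone or concave splines of degree $p$ with $N$ interior knots. Their main theorem asserts the uniform rate $\sqrt{N/n}+N^{-p-1}$ for $p\le3$. We give a short proof from textbook properties of B-splines and Bernstein's inequality, and correct the statement where necessary. We use their assumptions, which include smooth components with first or second derivatives bounded away from zero, and the positivity of the frontier that they use implicitly. We obtain the rate $\sqrt{N\log n/n}+N^{-p-1}$ with no upper limit on the fixed degree $p$. This is the asserted rate when $N^{2p+3}\log n=O(n)$. For every other admissible choice of $N$, we show that the asserted rate is false.

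**Keywords:** Additive model; B-spline; nonparametric frontier; shape constraint; uniform convergence

**AMS Subject Classification:** 62G05; 62G08; 62G20

## 1. Introduction

A production frontier $\rho(\mathbf x)$ is the largest output attainable from the inputs $\mathbf x$. Martins-Filho and Yao (2007) wrote the observed output as the frontier times a random efficiency, which allows regression methods to be used. Wang, Xue and Yang (2020), hereafter WXY, took $\rho$ to be additive and estimated its components by monotone or concave splines. Their main result, Theorem 3.4, gives a uniform convergence rate for the components, the mean efficiency and the frontier.

Their proof has two demanding parts. The first bounds the unconstrained fit. It imports the sup-norm theory of Huang (2003) and an inverse Gram matrix bound of Wang and Yang (2009), and it only sketches how errors pass between components. The second shows that the constraints are eventually inactive. It uses an oracle estimator and shape-preserving approximants, through their Lemmas B.3–B.7 and three results of Wang and Xue (2015), and it requires $p\le3$.

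We know of no other proof for this estimator. The general series bounds of Belloni et al. (2015) and Chen and Christensen (2015) use random matrix inequalities. They also take the sup-norm of a projection as an input, which would still have to be bounded for additive splines. For univariate constrained splines, Lebair and Shen (2018) obtain uniform rates from a uniform Lipschitz property of the constrained fit.

In this paper each demanding part is reduced to one short deterministic lemma, proved in full.

* Lemma B.1 bounds an additive spline by its local averages along the coordinates. Applied to the normal equations, it controls the bias, the noise and all components together.
* Lemma B.2 says that if a spline is close enough to a smooth function, then the B-spline coefficients of its derivatives are close to values of the true derivatives. The unconstrained fit therefore already satisfies the constraints, whatever its degree.

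No oracle estimator, shape-preserving approximation, matrix concentration or cited projection bound is needed.

The ingredients have precedents. The $L_2$ step in Lemma B.1 is in the spirit of Stone (1985). Turning an $L_2$ bound into a uniform one by averaging over other coordinates is familiar from Mammen et al. (1999) and Wang and Yang (2007, Proposition 4.1). Inverting a band matrix through its powers goes back to Demko (1977) and Demko et al. (1984). Lemma B.2 is a form of the classical principle that B-spline coefficients model the function (de Boor 2001, Chapter XI). The plan of proving the constraints inactive comes from Wang and Xue (2015) and WXY, and our treatment of the mean efficiency condenses that of WXY.

The printed theorem needs two qualifications. First, its rate omits a logarithm. The omission is harmless for some admissible knot numbers and makes the theorem false for the others, and Theorems 3.2 and 3.3 below determine exactly which. Second, the frontier must be positive. This is implicit in the definition of efficiency as $Y/\rho(\mathbf X)$ and is used in display (B18) of WXY, but it is not among their listed assumptions.

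Section 2 recalls the model, and Section 3 gives the estimator and the results. Section 4 treats mixed constraints and shows that positivity cannot be dropped. Assumptions and proofs are in the appendices.

## 2. Additive Frontier Model

We observe independent copies $(\mathbf X_i,Y_i)$, $i=1,\dots,n$, of
$$Y=\rho(\mathbf X)R,\qquad \rho(\mathbf x)=\rho_0+\sum_{l=1}^d\rho_l(x_l),\qquad \mathrm E\rho_l(X_l)=0,\tag{2.1}$$
where $\mathbf X\in[0,1]^d$ and $\rho\ge0$. The unobserved efficiency $R\in[0,1]$ has constant conditional mean $\mu_R\in(0,1)$ and constant conditional variance $\sigma_R^2$. Hence
$$m(\mathbf x)=\mathrm E(Y\mid\mathbf X=\mathbf x)=\mu_R\,\rho(\mathbf x)=m_0+\sum_{l=1}^dm_l(x_l),\qquad m_l=\mu_R\rho_l .$$
We write $\mathrm E_n$ for the sample average and $\|\cdot\|_\infty$ for the supremum norm. Inside $\mathrm E$ and $\mathrm E_n$, functions are evaluated at the inputs.

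## 3. Methodology and Theory

### 3.1. *The Estimator*

Let $N=N_n$, $h=1/(N+1)$ and $K=N+p+1$. Let $G^p$ be the space of splines of degree $p$ on $[0,1]$ with simple interior knots $h,2h,\dots,Nh$. Its B-spline basis, with repeated boundary knots, is $B_1,\dots,B_K$. Put $B_{lj}(\mathbf x)=B_j(x_l)$, and let $\mathcal G$ be the span of all the $B_{lj}$.

The unconstrained estimator is
$$\tilde m=\arg\min_{s\in\mathcal G}\mathrm E_n(Y-s)^2=\bar Y+\sum_{l=1}^d\tilde m_l(x_l),\qquad \mathrm E_n\tilde m_l=0.\tag{3.1}$$

For $s\in G^p$ and $r\le p$, the derivative $s^{(r)}$ is a spline of degree $p-r$ with the same interior knots. Define
$$\begin{aligned}\mathcal C_M&=\{s\in G^p:\text{ all B-spline coefficients of }s'\text{ are}\ge0\},\\ \mathcal C_C&=\{s\in G^p:\text{ all B-spline coefficients of }s''\text{ are}\le0\}\qquad(p\ge2).\end{aligned}$$
These are the monotone and concave constraints of WXY, who write them out as linear inequalities in the proofs of their Lemmas 3.1 and 3.3. With $\mathcal C=\mathcal C_M$ or $\mathcal C=\mathcal C_C$, each component is refitted once:
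$$\hat m_l=\arg\min_{s\in\mathcal C,\ \mathrm E_ns(X_l)=0}\ \mathrm E_n\Big\{Y-\bar Y-\sum_{l'\ne l}\tilde m_{l'}(X_{l'})-s(X_l)\Big\}^2.\tag{3.2}$$
Finally,
$$\hat m=\bar Y+\sum_{l=1}^d\hat m_l,\qquad \hat\mu_R=\Big\{\max_i\frac{Y_i}{\hat m(\mathbf X_i)}\Big\}^{-1},\qquad \hat\rho=\frac{\hat m}{\hat\mu_R}.\tag{3.3}$$

### 3.2. *Asymptotic Properties*

The assumptions are those of WXY and are listed in Appendix A. Define
$$\Delta_n=\max_l\|\hat m_l-m_l\|_\infty+|\hat\mu_R-\mu_R|+\|\hat\rho-\rho\|_\infty$$
and
$$L_n=\sqrt{N/n}+N^{-p-1},\qquad \tau_n=\sqrt{N\log n/n},\qquad L_n^*=\tau_n+N^{-p-1}.$$
Theorem 3.4 of WXY asserts that $\Delta_n=O_p(L_n)$ for $p\le3$.

**Theorem 3.1:** *Assume (A1)–(A4), together with (A5) if $\mathcal C=\mathcal C_M$ or (A5\*) if $\mathcal C=\mathcal C_C$. Then*

(i) $\max_l\|\tilde m_l-m_l\|_\infty=O_p(L_n^*)$;

(ii) *with probability tending to one, $\hat m_l=\tilde m_l$ for all $l$.*

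**Theorem 3.2:** *Under the assumptions of Theorem 3.1, if $\rho>0$ on $[0,1]^d$, then $\Delta_n=O_p(L_n^*)$. In particular, $\Delta_n=O_p(L_n)$ if*
$$N^{2p+3}\log n=O(n).\tag{3.4}$$

Theorem 3.2 is the main result. The next theorem plays no part in its proof. It shows that, for positive frontiers, Theorem 3.2 covers every case in which the assertion of WXY is true.

**Theorem 3.3:** *Under the assumptions of Theorem 3.1, if $\rho>0$ on $[0,1]^d$, there is $c>0$ such that*
$$P\Big(\max_l\|\hat m_l-m_l\|_\infty\ge c\tau_n\Big)\to1 .$$
*Consequently, if (3.4) fails, then $\Delta_n$ is not $O_p(L_n)$.*

For example, $N\asymp n^{1/(2p+3)}$ satisfies (A4) but not (3.4). The logarithm is lost in display (B16) of WXY, where the supremum of the noise term is given its pointwise order. The choice $N\asymp(n/\log n)^{1/(2p+3)}$ satisfies both conditions. It gives the rate $(\log n/n)^{(p+1)/(2p+3)}$, familiar from Stone (1982).

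## 4. Extensions and Limitations

**Mixed constraints.** The proof of Theorem 3.1(ii) treats each component and each constraint separately. Each component may therefore be given its own set $\mathcal C_M$, $\mathcal C_C$, $\mathcal C_M\cap\mathcal C_C$ or $G^p$. The theorems remain true provided that each $\rho_l$ is in $C^{p+1}[0,1]$ and satisfies (A5) or (A5\*) whenever the corresponding constraint is imposed on it.

**Frontiers that vanish.** Without positivity, $\hat\mu_R$ can be inconsistent. Let $d=p=1$, let $X$ and $R$ be independent and uniform on $[0,1]$, and take $m(x)=x+x^2$ and $N=\lfloor n^{1/6}\rfloor$. Then (A1)–(A5) and (3.4) hold.

Let $g$ be the piecewise linear interpolant of $m$ at the knots, minus $h^2/6$. On each knot interval, with local coordinate $t\in[0,1]$, we have $m-g=h^2(t^2-t+1/6)$, which is orthogonal to linear functions. Inequality (B5) below and Theorem 3.1(ii) give $\|\hat m-g\|_\infty=O_p(\tau_n)=o_p(h^2)$.

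Thus, uniformly on $J=[h^2/4,h^2/3]$, we have $\hat m(x)=x-h^2/6+o_p(h^2)$ and $m/\hat m\ge2-o_p(1)$. Since $nh^2\to\infty$, with probability tending to one some observation has $X_i\in J$ and $R_i\ge3/4$. Hence $\mu_R/\hat\mu_R\ge3/2-o_p(1)$.

## Appendix A. Assumptions

The integers $d\ge1$ and $p\ge1$ are fixed.

(A1) $\mathbf X$ has a continuous density $f$ on $[0,1]^d$ with $0<c_1\le f\le c_2<\infty$.

(A2) The pairs $(\mathbf X_i,R_i)$ are i.i.d., $\mathrm E(R\mid\mathbf X)=\mu_R$ and $\mathrm{var}(R\mid\mathbf X)=\sigma_R^2$. The distribution function $F_R$ is continuous, with $F_R(0)=0$, $F_R(1)=1$ and a left derivative $f_R(1)>0$ at $1$.

(A3) The knots are equally spaced, as in Section 3.1.

(A4) $N^{2p+2}/n\to0$ and $N^{2p+5}\log n/n\to\infty$.

(A5) Each $\rho_l$ is in $C^{p+1}[0,1]$, and $\rho_l'\ge c_3>0$.

(A5\*) $p\ge2$, each $\rho_l$ is in $C^{p+1}[0,1]$, and $\rho_l''\le c_4<0$.

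By (A4), $(n/\log n)^{1/(2p+5)}\le N\le n^{1/(2p+2)}$ for large $n$. Therefore
$$\log N\asymp\log n,\qquad N^4/n\to0,\qquad N\tau_n\le N^pL_n^*\to0 .$$

## Appendix B. Lemmas and Proofs

The letters $c$ and $C$ denote positive constants that do not depend on $n$. The usual vector norms are $|\cdot|_1$, $|\cdot|_2$ and $|\cdot|_\infty$. We use three textbook facts (de Boor 2001, Chapters IX and XII), the first two for any degree $0\le q\le p$.

(S1) The B-splines of degree $q$ are nonnegative and sum to one. Each is supported on at most $q+1$ knot intervals, and the product of two whose indices differ by more than $q$ is zero.

(S2) The $q+1$ B-splines that are nonzero on an open knot interval $I$ form a basis of the polynomials of degree at most $q$ on $I$.

(S3) If $\phi\in C^{p+1}[0,1]$, some $g\in G^p$ satisfies $\|\phi-g\|_\infty\le Ch^{p+1}\|\phi^{(p+1)}\|_\infty$.

By (A3), only finitely many bases occur in (S2) once $I$ is rescaled to $(0,1)$. By equivalence of norms in finite dimension, a spline $s=\sum_ja_jB_j$ of degree $q$ therefore satisfies
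$$\sum_{j:\,B_j\ne0\text{ on }I}a_j^2\le\frac Ch\int_Is^2\le C\sup_I|s|^2.\tag{B1}$$
Summing over $I$ gives the first inequality below, and $s^2\le\sum_ja_j^2B_j$ gives the second:
$$ch|a|_2^2\le\int_0^1s^2\le Ch|a|_2^2.\tag{B2}$$

**Lemma B.1:** *Under (A1) and (A3), every $s\in\mathcal G$ has a representation $s=\sum_{l,j}a_{lj}B_{lj}$ with*
$$|a|_\infty\le CM,\qquad\text{where } M=h^{-1}\max_{l,j}|\mathrm E(B_{lj}s)| .$$

**Proof.** Write $s=\sum_ls_l(x_l)$ with $s_l=\sum_ja_{lj}B_j$, moving constants between the components so that the integrals $\int_0^1s_l$ are all equal. The cross terms in $\int s^2$ are then nonnegative. By (B2) and (A1),
$$ch|a|_2^2\le c_1\sum_l\int s_l^2\le c_1\int s^2\le\mathrm Es^2=\sum_{l,j}a_{lj}\mathrm E(B_{lj}s)\le hM|a|_1 .$$
Since $|a|_1^2\le dK|a|_2^2$, it follows that $h|a|_1\le CM$.

Fix $l$. Put $a_l=(a_{lj})_j$, $A=\big(h^{-1}\mathrm E(B_{lj}B_{lk})\big)_{j,k}$ and $b=Aa_l$. For $l'\ne l$ we have $0\le\mathrm E(B_{lj}B_{l'k})\le c_2\int B_j\int B_k\le Ch^2$. Hence
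$$|b_j|=h^{-1}\Big|\mathrm E(B_{lj}s)-\sum_{l'\ne l}\sum_ka_{l'k}\mathrm E(B_{lj}B_{l'k})\Big|\le M+Ch|a|_1\le CM .$$

By (B2) and (A1), the symmetric matrix $A$ has its eigenvalues in a fixed interval $[\lambda,\Lambda]$ with $0<\lambda<\Lambda$. So $T=\mathrm{Id}-A/\Lambda$ has spectral norm at most $\theta=1-\lambda/\Lambda<1$, and $a_l=\Lambda^{-1}\sum_{\nu\ge0}T^\nu b$. By (S1), $T_{jk}=0$ for $|j-k|>p$. Each row of $T^\nu$ thus has at most $2p\nu+1$ nonzero entries, and its Euclidean norm is at most $\theta^\nu$. By Cauchy–Schwarz,
$$|a_l|_\infty\le\Lambda^{-1}\sum_{\nu\ge0}\sqrt{2p\nu+1}\;\theta^\nu\,|b|_\infty\le CM.\qquad\blacksquare$$

**Lemma B.2:** *Assume (A3), and let $1\le r\le p$ and $\phi\in C^{r+1}[0,1]$. For every $s\in G^p$, each B-spline coefficient of $s^{(r)}$ is within $C(h^{-r}\|s-\phi\|_\infty+h)$ of a value of $\phi^{(r)}$. The constant depends only on $p$ and $\phi$.*

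**Proof.** Let $\gamma$ be such a coefficient, and let $I$ be a knot interval on which its B-spline is nonzero. Let $Q$ be the Taylor polynomial of $\phi$ of degree $r$ at a point $x_0\in I$. Since B-splines sum to one, the corresponding coefficient of $(s-Q)^{(r)}$ is $\gamma-\phi^{(r)}(x_0)$. On $I$, the function $s-Q$ is a polynomial of degree at most $p$. So (B1), Markov's inequality for polynomials and Taylor's theorem give, in turn,
$$|\gamma-\phi^{(r)}(x_0)|\le C\sup_I|(s-Q)^{(r)}|\le Ch^{-r}\sup_I|s-Q|\le Ch^{-r}\big(\|s-\phi\|_\infty+h^{r+1}\big).\qquad\blacksquare$$

**Proof of Theorem 3.1**

(i) By (S3), choose a nonrandom $g\in\mathcal G$ with $\|m-g\|_\infty\le Ch^{p+1}$. Let $Z$ be any of the $O(N^2)$ variables $B_{lj}\cdot(Y-g)$ and $B_{lj}B_{l'k}$. Then $|Z|\le C$ and $\mathrm EZ^2\le Ch$, so Bernstein's inequality gives
$$P\{|(\mathrm E_n-\mathrm E)Z|>t\}\le2\exp(-cnt^2/h),\qquad 0<t\le h .$$
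For $t=C_0h\tau_n$ with $C_0$ a large constant, this is at most $2/n$. By the union bound, the event $\Omega_n$ on which
$$|(\mathrm E_n-\mathrm E)Z|\le C_0h\tau_n\quad\text{for all these }Z\tag{B3}$$
has probability tending to one.

Work on $\Omega_n$. Let $s\in\mathcal G$ have the coefficients $a$ given by Lemma B.1. By (B3), $|(\mathrm E_n-\mathrm E)(B_{lj}s)|\le dKC_0h\tau_n|a|_\infty$, so the lemma yields
$$|a|_\infty\le Ch^{-1}\max_{l,j}|\mathrm E_n(B_{lj}s)|+CN\tau_n|a|_\infty .$$
Since $N\tau_n\to0$, the last term can be absorbed for large $n$. As $\|s\|_\infty\le d|a|_\infty$, we obtain
$$\|s\|_\infty\le Ch^{-1}\max_{l,j}|\mathrm E_n(B_{lj}s)|\qquad\text{for all }s\in\mathcal G.\tag{B4}$$
In particular, an element of $\mathcal G$ that vanishes at all sample points is zero, so (3.1) has a unique solution.

Take $s=\tilde m-g$. The normal equations say that $\mathrm E_n(B_{lj}s)=\mathrm E_n\{B_{lj}\cdot(Y-g)\}$. Hence (B3) and (B4) give
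$$\|\tilde m-g\|_\infty\le C\tau_n+Ch^{-1}\max_{l,j}\big|\mathrm E\{B_{lj}\cdot(m-g)\}\big|.\tag{B5}$$
The last term is at most $Ch^{p+1}$, because $\mathrm EB_{lj}\le Ch$. Thus $\|\tilde m-m\|_\infty\le CL_n^*$ on $\Omega_n$.

To pass to the components, fix $x_l$ and average $\tilde m-m$ over the sample values of the other coordinates. The result is
$$\tilde m_l(x_l)-m_l(x_l)+(\bar Y-m_0)-\sum_{l'\ne l}\mathrm E_nm_{l'} .$$
Its absolute value is at most $\|\tilde m-m\|_\infty$. The last two terms are $O_p(n^{-1/2})$ by Chebyshev's inequality, which proves (i).

(ii) Take $r=1$ under (A5) and $r=2$ under (A5\*). In both cases $r\le p$, so (i) gives
$$h^{-r}\|\tilde m_l-m_l\|_\infty=O_p(N^pL_n^*)=o_p(1).$$
Moreover $m_l'\ge\mu_Rc_3>0$ in the first case, and $m_l''\le\mu_Rc_4<0$ in the second. By Lemma B.2, $\tilde m_l\in\mathcal C$ for all $l$ with probability tending to one. On $\Omega_n$, uniqueness in (3.1) makes $\tilde m_l$ the unique minimizer of the criterion in (3.2) over all of $G^p$. Whenever it is also feasible, it equals $\hat m_l$. ■

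**Proof of Theorem 3.2**

The function $m$ is continuous and positive on $[0,1]^d$, so Theorem 3.1 gives $\eta:=\|\hat m/m-1\|_\infty=O_p(L_n^*)$. Put $R_{(n)}=\max_iR_i$. By (A2), for each $t>0$,
$$P(R_{(n)}\le1-t/n)=F_R(1-t/n)^n\to e^{-tf_R(1)},$$
so $R_{(n)}=1-O_p(1/n)$. When $\eta<1$,
$$\frac{R_{(n)}}{1+\eta}\le\frac{\mu_R}{\hat\mu_R}=\max_i\frac{R_i\,m(\mathbf X_i)}{\hat m(\mathbf X_i)}\le\frac1{1-\eta}.$$
Hence $\mu_R/\hat\mu_R=1+O_p(L_n^*)$, and $\hat\rho/\rho=(\hat m/m)(\mu_R/\hat\mu_R)=1+O_p(L_n^*)$ uniformly on $[0,1]^d$. Since $\rho$ is bounded, $\Delta_n=O_p(L_n^*)$. Under (3.4) we have $\tau_n=O(N^{-p-1})$, and so $L_n^*=O(L_n)$. ■

**Proof of Theorem 3.3**

Condition on the inputs, and suppose that (B3) holds for the products $B_{lj}B_{l'k}$. This event depends only on the inputs and has probability tending to one. For large $n$, (B2) and (S1) then give
$$\mathrm E_nB_{1j}^2\ge ch,\qquad \mathrm E_nB_{1j}=\sum_{|k-j|\le p}\mathrm E_n(B_{1j}B_{1k})\le Ch .$$
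Put $S_j=\sum_iB_j(X_{i1})\{Y_i-m(\mathbf X_i)\}$. By the normal equations,
$$|S_j|=n\big|\mathrm E_n\{B_{1j}\cdot(\tilde m-m)\}\big|\le Cnh\|\tilde m-m\|_\infty.\tag{B6}$$

The summands of $S_j$ are conditionally independent, centered and bounded. Also $\sigma_R^2=\mathrm{var}(R)>0$, because $F_R$ is continuous. So the conditional variance $v_j$ of $S_j$ satisfies $v_j\ge n\sigma_R^2(\min\rho)^2\,\mathrm E_nB_{1j}^2\ge cnh$.

By the Berry–Esseen theorem for bounded independent summands, the conditional distribution function of $S_j/\sqrt{v_j}$ is uniformly within $Cv_j^{-1/2}$ of the standard normal distribution function $\Phi$. This error is $o(N^{-3/2})$, since $N^4/n\to0$. As $1-\Phi(\sqrt{\log N})\ge c(N\log N)^{-1/2}$, for large $n$ and all $j$ we have
$$P\big(S_j>\sqrt{v_j\log N}\ \big|\ \mathbf X_1,\dots,\mathbf X_n\big)\ge N^{-2/3}.$$

By (S1), the sums $S_j$ with $j$ a multiple of $p+1$ involve disjoint sets of observations, so they are conditionally independent. The conditional probability that none exceeds its threshold is at most $\exp\{-\lfloor K/(p+1)\rfloor N^{-2/3}\}\to0$. Together with (B6) and $\log N\asymp\log n$, this shows that $\|\tilde m-m\|_\infty\ge c\tau_n$ with probability tending to one.

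Now $\|\tilde m-m\|_\infty\le|\bar Y-m_0|+d\max_l\|\tilde m_l-m_l\|_\infty$ and $\bar Y-m_0=o_p(\tau_n)$. The lower bound follows from Theorem 3.1(ii).

Finally,
$$L_n/\tau_n=(\log n)^{-1/2}+(N^{2p+3}\log n/n)^{-1/2}.$$
If (3.4) fails, this ratio tends to zero along a subsequence, so $\Delta_n$ is not $O_p(L_n)$. ■
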